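\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathcal P}
\def\HH{\mathcal H}
\def\En{\mathcal E}
\def\CC{\mathcal C}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\title{Optimal rates of manifold regularization under a budget\\ of kernel evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold regularization is used because unlabeled data can improve on the supervised learning rate, and Nystr\"om subsampling is used because these data are too many to process. We determine how much of the improvement survives a given computational budget. Under a source condition, eigenvalue decay $j^{-b}$ and a spectral gap of the graph Laplacian, we find the minimax risk as a function of the numbers of labels, of inputs and of kernel evaluations, up to an arbitrarily small power of the budget. For targets in the unit ball of the RKHS, the full benefit of $n$ inputs costs $n^{\max\{1,2/b\}+o(1)}$ evaluations. Reading whole columns of the kernel matrix is never optimal: it costs at least $n^{1+1/b-o(1)}$ for any choice of centers, and $n^{2-o(1)}$ for uniformly chosen centers. The optimal rate is attained by a multi-penalty scheme that subsamples both centers and edges, and aggregation makes the scheme free of tuning parameters. The lower bound holds for all adaptive algorithms. It is proved by hiding instances of the Forrelation problem of quantum query complexity in the unlabeled data.
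\end{abstract}
{\bf Keywords:} Manifold regularization; Semi-supervised learning; Nystr\"om subsampling; Query complexity; Minimax rates; Linear functional strategy.\\
{\bf Mathematics Subject Classification 2020:} 68T05, 68Q32, 68Q17.

\section{Introduction}
Manifold regularization \cite{BNS,Minh} learns from $n$ inputs, of which only $m$ are labeled, by adding a graph Laplacian penalty to kernel least squares. When the target varies little along the graph, the unlabeled inputs can reduce the error far below what the labels alone allow \cite{Niyogi,SanzAlonso}. The price is a kernel matrix and a weight matrix of size $n\times n$.

In supervised learning, Nystr\"om subsampling removes most of this price without harming the rate \cite{Kriukova,Rudi}. Rastogi and Sampath \cite{RS} carried the method over to vector-valued manifold regularization and aggregated the approximants by the linear functional strategy. Their analysis takes the graph penalty so small that it is a perturbation of the ridge penalty. The resulting rate is the supervised one, which is also reached by ignoring the unlabeled data. This leaves open the question behind the method: \emph{how much computation is needed to keep the gain that the unlabeled data provide?}

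We answer this question, measuring computation by the number $Q$ of evaluations of the kernel and of the graph weights. Suppose that the kernel has eigenvalues at most $j^{-b}$, that the target has smoothness $r$ and graph energy at most $\eps$, and that the Laplacian has at most $k$ eigenvalues below $\gamma$. Put $a=2r+1$ and
\begin{equation}\label{rate}
\Phi_\delta=\min\left\{m^{-\frac{ab}{ab+1}},\ \ \frac km+\frac\eps\gamma+\frac1{(\gamma n)^{a}}+\frac1{(\gamma Q)^{a}}+\frac1{(\gamma Q)^{ab/2}}+\frac{1}{\gamma^{1-\delta}Q^{ab/2}}\right\}.
\end{equation}
Our main result (Theorems \ref{thm.upper} and \ref{thm.lower}) is that for $Q\ge m^2$ and every $\delta>0$ the minimax mean squared error satisfies
\begin{equation}\label{main}
c_\delta\,\Phi_\delta\ \le\ \mathcal R(m,n,Q)\ \le\ C(\log Q)^C\,\Phi_0 .
\end{equation}
The first entry in (\ref{rate}) is the supervised rate of \cite{Caponnetto,RS}. In the second entry, two terms give the error when the input distribution is known, one is due to the finite unlabeled sample, and three are due to the budget. We also show that the Nystr\"om scheme of \cite{RS} does not reach this rate (Theorem \ref{thm.columns}). For $r=0$, using $s\geq m$ uniform centers is, in the worst case, essentially no better than discarding all but $s$ of the inputs.

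The paper is organized in three further sections. Section 2 sets up the problem and compares the result with earlier work. Section 3 proves the upper and the lower rates. Section 4 shows that aggregation attains the upper rate without knowledge of $b,r,k,\gamma$ or $\eps$.

\section{Semi-supervised learning via vector-valued RKHS}
Let $Y=\RR^T$, and let $\HH$ be a separable reproducing kernel Hilbert space (RKHS) of functions $X\to Y$ with measurable kernel $K$. The operators $K_x:Y\to\HH$ satisfy $K_x^*g=g(x)$, and we normalize so that $\|K_x\|_\HS^2=\Tr K(x,x)\le1$. The graph is given by a symmetric measurable weight $W:X\times X\to[0,1]$.

The inputs $x_1,\dots,x_n$ are independent with law $\rho_X$. The first $m$ of them carry labels $y_i=f(x_i)+\xi_i$. The labeled pairs are independent with law $\rho$, and $\EE[\xi_i|x_i]=0$, $\EE[\|\xi_i\|_Y^2|x_i]\le1$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X;Y)$ and $\langle u,v\rangle_m=\frac1m\sum_{i\le m}\langle u(x_i),v(x_i)\rangle_Y$. Norms and inner products of functions without a subscript are those of $\HH$.

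The integral operator is $L=\EE K_xK_x^*$, so that $\langle g,Lg\rangle=\|g\|_\rho^2$. The Laplacian $B:\HH\to\HH$ is defined by the energy
$$\En(g)=\langle g,Bg\rangle=\frac12\iint W(x,x')\|g(x)-g(x')\|_Y^2\,d\rho_X(x)\,d\rho_X(x').$$
Since $\En(g)$ is at most the variance of $g$, we have $0\preceq B\preceq L\preceq I$.

\begin{assumption}[Source condition]\label{A1}
For some $0\le r\le\frac12$ we have $f=L^rg$ with $\|g\|\le1$.
\end{assumption}
\begin{assumption}[Polynomial decay condition]\label{A2}
For some $b>1$ the eigenvalues $t_1\ge t_2\ge\dots$ of $L$ satisfy $t_j\le j^{-b}$.
\end{assumption}
\begin{assumption}[Manifold condition]\label{A3}
For some $\eps\ge0$, integer $k\ge1$ and $0<\gamma\le\frac14$, we have $\En(f)\le\eps$, and $\En(g)\ge\gamma\|g\|_\rho^2$ for all $g$ in a closed subspace $V\subset\HH$ of codimension at most $k$.
\end{assumption}

The first two assumptions are the H\"older source condition and the upper eigenvalue bound of \cite{RS}. The third expresses that the graph is informative. Its second half holds, in particular, when the $(k+1)$-st min-max value of the graph Laplacian on $L^2(\rho_X;Y)$ is at least $\gamma$. For example, if a scalar target is constant on each of $k$ connected components, then $\eps=0$ and $\gamma$ can be the least spectral gap of a component. Local graphs have small $\gamma$, so the dependence on $\gamma$ matters. We denote by $\PP$ the class of all $(X,K,W,\rho)$ that satisfy the three assumptions with given $b,r,k,\gamma,\eps$.

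\begin{definition}\label{def.alg}
An {\bf algorithm with budget $Q$} receives the labels and accesses the inputs through at most $Q$ queries. A query $(i,j)$ returns $K(x_i,x_j)$ and $W(x_i,x_j)$. Queries may be adaptive and randomized. The output is a predictor $f_\zz$. Its value at a new point $x$ may depend on everything the algorithm has seen, on $x$, and on all $K(x,x_i)$ and $W(x,x_i)$. The minimax risk is
$$\mathcal R(m,n,Q)=\inf_{\text{algorithms}}\ \sup_{\PP}\ \EE\|f_\zz-f\|_\rho^2 .$$
\end{definition}

\begin{definition}
A {\bf column method} selects $s$ of the inputs as centers, possibly adaptively, and evaluates the corresponding $n\times s$ block of the kernel matrix. It gets the diagonal of the kernel matrix and the whole weight matrix for free, and it outputs a predictor as above. The method is {\bf plain} if the indices of the centers are independent of the data.
\end{definition}

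The approximants of \cite{RS} and all their aggregates are plain column methods. Nystr\"om methods with greedy or leverage score selection are column methods, once every column consulted during the selection is counted.

Throughout, $2\le m\le n$ and $Q\ge m^2$, that is, labels are scarce enough for their own Gram matrix to be affordable. Constants $C,c>0$ may change from line to line. They depend only on $b$ and $T$, and in the lower bounds also on $\delta$.

Table \ref{tab} restates our results as the cost of reaching an error $\Delta$ in the range where the unlabeled data decide the rate, $k/m+\eps/\gamma\ll\Delta\ll m^{-ab/(ab+1)}$. There $n_*=\gamma^{-1}\Delta^{-1/a}$ is the number of inputs that are needed, and $s_*=(\gamma\Delta)^{-1/(ab)}$.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}
\hline
Scheme & Evaluations & Case $r=0$ & Status\\ \hline
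Plain column methods & $n_*s_*^{b}$ & $n_*^2$ & necessary\\ \hline
All column methods & $n_*s_*$ & $n_*^{1+1/b}$ & necessary\\ \hline
All algorithms & $n_*+\gamma^{-1}\Delta^{-2/(ab)}+s_*^2$ & $n_*^{\max\{1,2/b\}}$ & necessary and sufficient\\ \hline
\end{tabular}
\caption{Cost of the error $\Delta$, up to logarithms and $\gamma^\delta$. The last row applies when its entry exceeds $m^2$.}\label{tab}
\end{table}

We now compare with the closest earlier work. Li et al.\ \cite{Li} accelerate Nystr\"om manifold regularization by preconditioning. Cabannes et al.\ \cite{Cabannes} prove rates for a Laplacian penalty built from derivatives of the kernel, again using full Nystr\"om blocks. Calandriello et al.\ \cite{CLV} sparsify a given graph for transductive learning. These works give upper bounds. Lower bounds on kernel evaluations were proved for supervised problems by Cesa-Bianchi et al.\ \cite{CMS} and by Fern\'andez et al.\ \cite{FWY}. The ridge regression bound of \cite{FWY} concerns the coefficient vector, and its authors ask for bounds on the statistical risk. We know of no earlier lower bound on the number of evaluations needed to benefit from unlabeled data.

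The proofs use several known ideas. We sample centers by their residuals \cite{DV} and edges by leverage scores \cite{SS}, in both cases from coarse to fine scales \cite{KLMMS,MM,BLESS}. Candidates are rejected by cheap bounds first, as in the squeeze method \cite{Devroye}. The truncation of a generalized eigenvector expansion is one of the spectral filters of \cite{Cabannes}. In the lower bound, the encoding of a circuit as a well-conditioned linear system comes from \cite{HHL}, and the difficulty of matching orthogonal sample points is exploited in \cite{CMS,FWY}. The classical hardness of Forrelation \cite{AA} is the theorem of Bansal and Sinha \cite{BS}; see also \cite{SSW}.

\section{Convergence issues}
\subsection{Upper convergence rates}
Put $\ell=\lceil100\log Q\rceil$. We use Minsker's Bernstein inequality \cite[Theorem 3.1 and Section 3.2]{Minsker}. Let $X_i$ be finitely many independent centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le U$, and let $\Sigma=\sum\EE X_i^2$. If $t^2\ge\|\Sigma\|+Ut/3$, then
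$$\mathrm{Prob}\Big\{\Big\|\sum X_i\Big\|>t\Big\}\le14\,\frac{\Tr\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+Ut/3}\Big).$$

\begin{proposition}\label{conc}
Let $Z_1,\dots,Z_N$ be i.i.d.\ nonnegative operators with mean $\bar Z$. Let $G\succeq\bar Z$ be bounded with bounded inverse, and suppose that $\Tr(G^{-1}Z_i)\le N/\ell$. Then with probability at least $1-28Ne^{-\ell/10}$,
$$-\tfrac12G\preceq\frac1N\sum_{i=1}^NZ_i-\bar Z\preceq\tfrac12G.$$
\end{proposition}
\begin{proof}
Take $X_i=N^{-1}G^{-1/2}(Z_i-\bar Z)G^{-1/2}$ and $U=1/\ell$. Then $\Sigma\preceq\ell^{-1}G^{-1/2}\bar ZG^{-1/2}$, so $\|\Sigma\|\le1/\ell$ and $\Tr\Sigma\le N/\ell^2$. Add $\ell$ independent summands equal to $\pm1/\ell$ on one extra coordinate. Now $\|\Sigma\|=1/\ell$ and $\Tr\Sigma/\|\Sigma\|\le2N$. Apply the inequality with $t=1/2$.
\end{proof}

We also use the Chernoff bound that a binomial variable with mean $\mu$ exceeds $2\mu+\ell$ with probability at most $2^{-\ell}$. The two bounds will be applied $O(\ell^2)$ times, always with $N\le C\ell Q$. The total probability of failure is therefore at most $C/m$, and this is the meaning of ``with high probability'' below.

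In this subsection we assume that we have $m$ labeled examples and a separate pool of $n$ unlabeled inputs. This is arranged by erasing half of the labels, which changes $\Phi_0$ by a constant factor. Fix a parameter $p$ with
\begin{equation}\label{Qstar}
\frac\ell m\le p\le1,\qquad Q_*=Q_*(p):=\frac1{\gamma p}+\frac{p^{-2/b}}\gamma+(\gamma^{1/a}p)^{-2/b}\le Q .
\end{equation}
Let $\la_j=2^{-j}$, and let $J$ be the first index with $\la_J\le\gamma^{1/a}p$. Then $J\le\ell$ and $\la_J^{-1}+\la_J^{-2/b}\le CQ_*$.

\paragraph{Subsampling the centers.}
We build spaces $\{0\}=\HH_0\subset\HH_1\subset\dots\subset\HH_J$. The space $\HH_j$ is spanned by the ranges of $K_x$ over $s_j$ centers $x$, and $P_j$ is the orthogonal projection onto it. Given $\HH_j$, draw $\ell/\la_{j+1}$ fresh inputs. For each such $x$ draw $U$ uniformly from $[0,1]$ and perform the tests
$$U<\pi_i(x):=\|(I-P_i)K_x\|_\HS^2,\qquad i=0,1,\dots,j,$$
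in this order, discarding $x$ at the first failure. The survivors join the centers, and this defines $\HH_{j+1}$. Test $i$ needs only $K(x,x)$ and the kernel between $x$ and the first $s_i$ centers.

\begin{proposition}\label{centers}
With high probability the construction, including the Gram matrix of the centers, takes at most $C\ell^3Q_*$ queries, and for all $j\le J$,
\begin{equation}\label{cen1}
\|L^{1/2}(I-P_j)\|^2\le\la_j,\qquad\Tr\big((I-P_j)L(I-P_j)\big)\le C\la_j^{1-1/b},\qquad s_j\le C\ell\la_j^{-1/b},
\end{equation}
\begin{equation}\label{cen2}
\|(I-P_j)f\|\le\la_j^r,\qquad\|f-P_Jf\|_\rho^2\le\gamma p^a.
\end{equation}
\end{proposition}
\begin{proof}
The first bound holds for $j=0$. In the round that builds $\HH_{j+1}$, let $Z=\pi_j(x)^{-1}(I-P_j)K_xK_x^*(I-P_j)$ if $x$ survives, and $Z=0$ otherwise. Since $\pi_i(x)$ decreases in $i$, the point survives with probability $\pi_j(x)$. Hence $\bar Z=(I-P_j)L(I-P_j)$ and $\Tr Z\le1$, and Proposition \ref{conc} applies with $G=\bar Z+\la_{j+1}I$. A unit vector $u\perp\HH_{j+1}$ is annihilated by every $Z$ and has $\langle u,\bar Zu\rangle=\langle u,Lu\rangle$. So $\langle u,Lu\rangle\le\frac12(\langle u,Lu\rangle+\la_{j+1})$, which is the first bound. By interlacing, the trace in (\ref{cen1}) is then at most $\sum_{i\ge1}\min\{\la_j,i^{-b}\}\le\frac b{b-1}\la_j^{1-1/b}$.

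This trace equals $\EE\pi_j(x)$. By the Chernoff bound, at most $C\ell\la_i^{1-1/b}/\la_j$ points pass test $i$ while $\HH_{j+1}$ is built. Taking $i=j$ and summing over the rounds gives the bound on $s_j$. The number of queries is at most
$$s_J^2+\sum_{j<J}\Big(\frac\ell{\la_{j+1}}+\sum_{i<j}\frac{C\ell\la_i^{1-1/b}}{\la_j}\,s_{i+1}\Big)\le C\ell^3\big(\la_J^{-1}+\la_J^{-2/b}\big).$$

The bounds (\ref{cen2}) follow as in \cite{MP}. For a unit vector $u\perp\HH_j$, Jensen's inequality gives $|\langle u,f\rangle|\le\|L^ru\|\le\langle u,Lu\rangle^r\le\la_j^r$. Consequently $\|f-P_Jf\|_\rho^2\le\la_J^{1+2r}\le\gamma p^a$.
\end{proof}

\paragraph{Subsampling the edges.}
On $\HH_J$ define
$$B_J=P_JBP_J,\qquad\Omega=p^a\sum_{j<J}\la_j^{-2r}(P_J-P_j),\qquad\Lambda=\gamma(pI+\Omega).$$
The operator $\Omega$ has one penalty for each level of centers. By (\ref{cen2}) it costs the target little, and it will allow us to reject most edges after comparing them with few centers. Put $\mu_j=\gamma p+\gamma p^a\la_j^{-2r}$. Since $\Lambda\succeq\gamma pP_j+\mu_j(P_J-P_j)$, we have
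\begin{equation}\label{mu}
\langle v,\Lambda^{-1}v\rangle\le\|v\|^2/\mu_j\qquad\text{for }v\in\HH_J,\ v\perp\HH_j .
\end{equation}
An \emph{edge} is a pair $e=(x,x')$ of fresh inputs. Put $\nabla_e=\sqrt{W(x,x')/2}\,(K_x-K_{x'})$, so that $\EE\nabla_e\nabla_e^*=B$ and $\|\nabla_e\|_\HS^2\le2$.

Let $t_*=\lceil\log_2(1/(\gamma p))\rceil$, $\tilde B_{t_*}=0$ and $N=\lceil2\ell/(\gamma p)\rceil$. For $t=t_*-1,\dots,0$ we compute $\tilde B_t$ as follows. Set $G=\tilde B_{t+1}+2^{t+1}\Lambda$ and
$$\omega_j(e)=2\|G^{-1/2}P_j\nabla_e\|_\HS^2+2\mu_j^{-1}\|(I-P_j)\nabla_e\|_\HS^2 .$$
Computing $\omega_j(e)$ takes $3+2s_j$ queries. Draw $N$ edges. For each of them draw $U$ uniformly from $[0,1]$ and test $U<3\ell\omega_j(e)/N$ for $j=0,\dots,J$, stopping at the first failure. An edge survives with probability $\pi(e)=\min\{1,3\ell\min_j\omega_j(e)/N\}$. Put
$$\tilde B_t=\frac1N\sum_{e\text{ survives}}\frac{P_J\nabla_e\nabla_e^*P_J}{\pi(e)} .$$

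\begin{proposition}\label{edges}
Given the centers, $\EE\tilde B_0=B_J$. If (\ref{cen1}) holds, then with high probability the construction takes at most $C\ell^4Q_*$ queries and $\tilde B_0+\Lambda\succeq\frac12B_J$.
\end{proposition}
\begin{proof}
Let $\omega(e)=\|G^{-1/2}P_J\nabla_e\|_\HS^2$. Since $G\succeq\Lambda$, inequality (\ref{mu}) and the triangle inequality give
\begin{equation}\label{om}
\omega(e)\le\omega_j(e)\le4\omega(e)+6\mu_j^{-1}\|(I-P_j)\nabla_e\|_\HS^2 .
\end{equation}
In particular $\pi(e)=0$ only if $P_J\nabla_e=0$. Thus every round has conditional mean $B_J$.

Put $G_t=B_J+2^t\Lambda$. We show by downward induction that
\begin{equation}\label{inv}
\tfrac12G_t\preceq\tilde B_t+2^t\Lambda\preceq\tfrac32G_t .
\end{equation}
For $t=t_*$ this follows from $B_J\preceq I\preceq2^{t_*}\Lambda$. If it holds for $t+1$, then $\frac12G_t\preceq G\preceq3G_t$. Let $Z=\pi(e)^{-1}P_J\nabla_e\nabla_e^*P_J$ for a surviving edge, and $Z=0$ otherwise. If $\pi(e)=1$, then $\Tr(G_t^{-1}Z)\le2/(\gamma p)\le N/\ell$. If $0<\pi(e)<1$, then $\Tr(G_t^{-1}Z)\le3\omega(e)/\pi(e)\le N/\ell$ by (\ref{om}). Proposition \ref{conc}, applied with $G_t$, gives (\ref{inv}). The case $t=0$ implies the asserted inequality.

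It remains to count queries. We have $\EE\omega(e)=\Tr(G^{-1}B_J)\le2\dim\HH_J\le2Ts_J$. By (\ref{om}), (\ref{cen1}), $B\preceq L$ and the Chernoff bound, at most $C\ell(1+s_J+\la_j^{1-1/b}/\mu_j)$ edges of a round pass test $j$. For $j<J$, each of them takes at most $2s_{j+1}$ queries in the next test. So one round costs at most
$$3N+C\ell^3\la_J^{-2/b}+C\ell^2\sum_{j<J}\la_j^{1-2/b}/\mu_j .$$
If $p\le\la_j\le1$, the summand is at most $\la_j^{1-2/b}/(\gamma p)$. If $\gamma^{1/a}p\le\la_j\le p$, it is at most $\la_j^{a-2/b}/(\gamma p^a)$. A power function is largest at an end of an interval, and the values at $1$, $p$ and $\gamma^{1/a}p$ are the three terms of $Q_*$. Hence a round costs at most $C\ell^3Q_*$, and there are at most $\ell$ rounds.
\end{proof}

\paragraph{The estimator.}
Let $R=pI+\Omega+\gamma^{-1}\tilde B_0$, and consider on $\HH_J$ the multi-penalty functional
$$\frac1m\sum_{i=1}^m\|u(x_i)-y_i\|_Y^2+p\|u\|^2+\langle u,\Omega u\rangle+\frac1\gamma\langle u,\tilde B_0u\rangle .$$
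In contrast to \cite{RS}, the graph penalty has a large weight. Equip $\HH_J$ with the norm $\|u\|_*^2=\|u\|_m^2+\langle u,Ru\rangle$. Choose a basis $u_1,u_2,\dots$ that is orthonormal for this norm and satisfies $\langle u_i,u_j\rangle_m=\vartheta_i\delta_{ij}$ with $1>\vartheta_1\ge\vartheta_2\ge\dots$. The minimizer of the functional is $\sum_i\langle\yy,u_i\rangle_mu_i$. We keep its first $k$ terms,
$$\hat f=\sum_{i\le k}\langle\yy,u_i\rangle_m\,u_i ,$$
and let $f_\zz(x)$ be the projection of $\hat f(x)$ onto the unit ball of $Y$. This step takes $ms_J$ queries. If the procedure runs out of queries or inputs, it returns $f_\zz=0$.

\begin{theorem}\label{thm.est}
Let (\ref{Qstar}) hold. If $C\ell^2/(\gamma p)$ unlabeled inputs and $C(\ell^4Q_*+\ell m\sqrt{Q_*})$ queries are available, then throughout $\PP$,
$$\EE\|f_\zz-f\|_\rho^2\le C\Big(\frac km+\frac\eps\gamma+\ell p^a\Big).$$
\end{theorem}
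\begin{proof}
We analyze the procedure without a limit on the queries. By Propositions \ref{centers} and \ref{edges}, it stays within the stated resources with high probability. Let $\hat L=\frac1m\sum_{i\le m}K_{x_i}K_{x_i}^*$. Since $p\ge\ell/m$, Proposition \ref{conc} gives with high probability
\begin{equation}\label{emp}
\tfrac12(L+pI)\preceq\hat L+pI\preceq\tfrac32(L+pI).
\end{equation}
Because $\|f(x)\|_Y\le1$, the final projection does not increase the error, and the exceptional events contribute at most $C/m$. Assume that none of them occurs. Then $\langle u,(L+pI)u\rangle\le2\|u\|_*^2$ on $\HH_J$.

For $u\in V\cap\HH_J$, Proposition \ref{edges} gives $\|u\|_\rho^2\le\gamma^{-1}\langle u,B_Ju\rangle\le2\langle u,Ru\rangle$. By (\ref{emp}) it follows that $\|u\|_m^2\le4\langle u,Ru\rangle$. The min-max principle yields $\vartheta_i\le4/5$ for $i>k$.

Write $f_J=P_Jf=\sum\alpha_iu_i$ and $\beta_i=\langle Rf_J,u_i\rangle=(1-\vartheta_i)\alpha_i$. For $i>k$ we have $|\alpha_i|\le5|\beta_i|$. For $i\le k$,
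$$\langle\yy,u_i\rangle_m-\alpha_i=-\beta_i+\langle f-f_J,u_i\rangle_m+\langle\xi,u_i\rangle_m .$$
With Bessel's inequality we obtain
\begin{equation}\label{dec}
\tfrac12\|\hat f-f_J\|_\rho^2\le\|\hat f-f_J\|_*^2\le25\sum_i\beta_i^2+3\|f-f_J\|_m^2+3\sum_{i\le k}\langle\xi,u_i\rangle_m^2 .
\end{equation}

The sum $\sum\beta_i^2$ is the supremum of $\langle Rf_J,u\rangle^2$ over $u\in\HH_J$ with $\|u\|_*\le1$. For such $u$, the inequality $t^{2r}\le p^{2r-1}(t+p)$ gives
$$p^2\langle f_J,u\rangle^2=p^2\langle f,u\rangle^2\le p^2\|L^ru\|^2\le p^a\langle u,(L+pI)u\rangle\le2p^a .$$
For the remaining part $R-pI$ of $R$ we use the Cauchy--Schwarz inequality. Since $\langle f_J,\Omega f_J\rangle\le Jp^a$ by (\ref{cen2}), we get
$$\sum_i\beta_i^2\le4p^a+2Jp^a+2\gamma^{-1}\langle f_J,\tilde B_0f_J\rangle .$$

Insert this into (\ref{dec}). The resulting bound is a sum of nonnegative terms, so it suffices to bound their expectations given centers that satisfy (\ref{cen2}). These are
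$$\EE\langle f_J,\tilde B_0f_J\rangle=\En(f_J)\le2\eps+2\gamma p^a,\qquad\EE\|f-f_J\|_m^2\le\gamma p^a,\qquad\EE\langle\xi,u_i\rangle_m^2\le\frac1m .$$
The last one holds because $u_i$ does not depend on the labels. Together with $\|f-f_J\|_\rho^2\le\gamma p^a$, this proves the theorem.
\end{proof}

\begin{theorem}\label{thm.upper}
We have $\mathcal R(m,n,Q)\le C(\log Q)^C\,\Phi_0$.
\end{theorem}
\begin{proof}
Let
$$p_0=\max\big\{m^{-1},\ (\gamma n)^{-1},\ (\gamma Q)^{-1},\ (\gamma Q)^{-b/2},\ \gamma^{-1/a}Q^{-b/2}\big\}.$$
For $\kappa\ge1$ we have $Q_*(\kappa p_0)\le3\kappa^{-\min\{1,2/b\}}Q$. Take $p=C\ell^Cp_0$ with $C$ large. If $p\le1$, then Theorem \ref{thm.est} applies, because $m\le\sqrt Q$. If $p>1$, the estimator $0$ has error at most $1\le p^a$. In both cases we obtain the second entry of (\ref{rate}), up to a factor $C\ell^C$.

The first entry is the classical rate of ridge regression \cite{Caponnetto}, which takes at most $m^2$ queries. Indeed, let $\hat f=(\hat L+pI)^{-1}\frac1m\sum K_{x_i}y_i$. On the event (\ref{emp}),
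$$\|\hat f-f\|_\rho^2\le4\Big\|(L+pI)^{-1/2}\Big(\frac1m\sum K_{x_i}\xi_i-pf\Big)\Big\|^2 .$$
The right side has expectation at most $4\Tr(L(L+pI)^{-1})/m+4p^a\le C(p^{-1/b}/m+p^a)$. Take $p=\ell m^{-b/(ab+1)}$ and project the values onto the unit ball as before.
\end{proof}

\subsection{Lower convergence rates}
One kernel and one graph suffice for all the lower bounds. Let $X$ be the unit ball of an infinite-dimensional separable Hilbert space, and let
$$K(x,x')=\langle x,x'\rangle,\qquad W(x,x')=\mathbf 1\{\|x-x'\|\le\tfrac12\}.$$
The outputs are scalar with standard Gaussian noise; for $T>1$ we use the first coordinate of $Y$ only. Each measure $\rho_X$ below is carried by the ball $\CC=\{\|x\|\le\frac14\}$ and by finitely many orthonormal vectors, and $\rho_X(\{0\})\ge\frac12$. The ball is a clique of the graph and the unit vectors are isolated. Therefore
\begin{equation}\label{clique}
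\frac12\int_\CC g^2\,d\rho_X\le\En(g)\le\int_\CC g^2\,d\rho_X\qquad(g\in\HH).
\end{equation}

Let $N$ be a power of two, and let $\mathsf H$ be the orthogonal $N\times N$ Walsh--Hadamard matrix. For $\zeta=(\zeta_1,\dots,\zeta_h)\in(\{\pm1\}^N)^h$, the \emph{Forrelation} of $\zeta$ is
$$F(\zeta)=\frac1N\,\mathbf 1^{\top}\operatorname{diag}(\zeta_h)\,\mathsf H\operatorname{diag}(\zeta_{h-1})\cdots\mathsf H\operatorname{diag}(\zeta_1)\,\mathbf 1\ \in[-1,1].$$

\begin{proposition}[Bansal and Sinha {\cite[Corollary 1.4]{BS}}]\label{forr}
Let $h\ge2$ and $\eta=2^{-5h}$. A randomized decision tree that reads entries of $\zeta$ and distinguishes $F(\zeta)\ge\eta$ from $|F(\zeta)|\le\eta/2$ with error at most $1/3$ has depth $\Omega\big(h^{-29}(N/\log(hN))^{1-1/h}\big)$.
\end{proposition}

Fix $\delta\in(0,1)$ and an integer $h\ge2/\delta$. By Proposition \ref{forr} and Yao's minimax principle, there is a power of two $N_0=N_0(h)$ with the following property. For $N\ge N_0$ there is a distribution $\nu$, carried by the two cases of the proposition, under which every randomized tree of depth at most $N^{1-2/h}$ errs with probability at least $1/3$.

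Put $c_1=1/(20hN_0)$. We consider error levels $\Delta>0$ and parameters $p,M$ with
\begin{equation}\label{par}
\Delta\le c_0m^{-\frac{ab}{ab+1}},\qquad p=\Delta^{1/a},\qquad M=\lfloor c_1p^{-1/b}\rfloor .
\end{equation}
Here $c_0$ is so small that $M\ge\frac12c_1p^{-1/b}\ge\max\{1,36m\Delta\}$. The first two terms of the rate follow from a standard argument.

\begin{proposition}\label{easy}
Let (\ref{par}) hold, and let $\Delta\le k/m$ or $\Delta\le\eps/(4\gamma)$. Then every estimator has risk at least $c\Delta$ somewhere in $\PP$, even if it knows $\rho_X$ and all the inputs.
\end{proposition}
\begin{proof}
Put mass $p$ on each of $M'=\lceil m\Delta\rceil\le M$ orthonormal vectors $o_i$. In the second case also put mass $64\gamma p$ on each $o_i/4$. The remaining mass, at least $1-17c_1\ge\frac12$, goes to $0$. The operator $L$ has $M'$ nonzero eigenvalues, all in $[p,2p]$, so Assumption \ref{A2} holds. The targets $f=p^r(M')^{-1/2}\sum\pm o_i$ satisfy Assumption \ref{A1}.

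In the first case $\En(f)=0$ and $M'\le k$, and we take $V=\{o_1,\dots,o_{M'}\}^\perp$. In the second case (\ref{clique}) gives $\En(f)\le4\gamma\Delta\le\eps$ and $\En(g)\ge2\gamma p\sum g(o_i)^2\ge\gamma\|g\|_\rho^2$ for all $g$. So Assumption \ref{A3} holds. Changing one sign changes the law of the data by a Kullback--Leibler divergence of at most $4m\Delta/M'\le4$. Assouad's lemma gives a risk of at least $cp^{1+2r}=c\Delta$.
\end{proof}

\paragraph{The hard distributions.}
A target of zero energy vanishes at all atoms in $\CC$, so each such atom imposes a linear equation on $f$. We choose equations that force $M$ values of $f$ to be multiples of Forrelations, and we make each sign expensive to find.

Let $C_h=2^{12}h^2$ and assume $\gamma\le1/C_h$. Choose $q$ with $(C_h\gamma)^{1/a}p\le q\le p$, and put
$$A=(p/q)^r\ge1,\qquad\tau=C_h\gamma pA^2\le q,\qquad\theta^2=\frac{q^{2r}}{4hM},\qquad\text{so that}\quad pA^2\theta^2=\frac\Delta{4hM}.$$
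Let $N$ be the largest power of two not exceeding $N_0(p/q)^{1/b}$. A \emph{wire} is a triple $w=(i,t,j)$ with $1\le i\le M$, $1\le t\le h$ and $1\le j\le N$. The number $D=hMN$ of wires is even, and
$$q^{-1/b}/80\le D\le q^{-1/b}/20 .$$
Each wire carries a sign $z_w$. The signs with first index $i$ form a Forrelation input $z^{(i)}$.

Take orthonormal vectors $e_*$, $o_i$ $(i\le M)$, and $u_w,v_w,v'_w,d_w$ for each wire. The \emph{constraints} are the following vectors of norm at most $\sqrt2$:
$$\begin{array}{ll}
\text{link of }w=(i,1,j):&u_w-N^{-1/2}e_*,\\[2pt]
\text{link of }w=(i,t,j),\ t>1:&u_w-\sum_{j'}\mathsf H_{jj'}v'_{(i,t-1,j')},\\[2pt]
\text{key of }w:&v_w-z_wu_w,\\[2pt]
\text{buffer of }w:&v'_w-v_w,\\[2pt]
\text{output }i:&A^{-1}o_i-N^{-1/2}\sum_jv'_{(i,h,j)}.
\end{array}$$
For each constraint $\chi$, the measure $\rho_X$ gives mass $\tau$ to $\chi/8$, and we call this atom by the same name as $\chi$. It gives mass $q$ to each \emph{decoy} $\sqrt2d_w/8$, mass $q$ to each of $e_*,u_w,v_w,v'_w$, and mass $p$ to each $o_i$. These masses add up to at most $Mp+9Dq\le\frac12$, and the rest goes to $0$.

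The target $f$ is the unique vector in the span of the above orthonormal vectors that has $f(e_*)=\theta$ and is orthogonal to all constraints and decoys. For fixed $i$, its coordinates along $u,v,v'$ form $3h$ consecutive layers of $N$ coordinates. Each layer has Euclidean norm $\theta$, and
\begin{equation}\label{value}
f(o_i)=A\theta F(z^{(i)}).
\end{equation}

\begin{proposition}\label{member}
For every $z$ this distribution belongs to $\PP$, with $\En(f)=0$ and $k=1$.
\end{proposition}
\begin{proof}
The energy of $f$ vanishes by (\ref{clique}). Let $g\perp e_*$, and let $\tilde g$ be the vector with entries $g(u_w)$, $g(v_w)$, $g(v_w')$ and $A^{-1}g(o_i)$. Then $(\langle g,\chi\rangle)_\chi=(I-\mathsf U)\tilde g$, where $\mathsf U$ is a contraction that maps each of the $3h+1$ layers into the next. Thus $\mathsf U^{3h+1}=0$, and
$$\frac{\|\tilde g\|^2}{16h^2}\le\sum_\chi\langle g,\chi\rangle^2\le4\|\tilde g\|^2 .$$
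The left inequality gives
$$\int_\CC g^2\,d\rho_X\ge\frac{\tau\|\tilde g\|^2}{2^{10}h^2}=4\gamma pA^2\|\tilde g\|^2\ge4\gamma\int_{X\setminus\CC}g^2\,d\rho_X .$$
Hence $\|g\|_\rho^2\le(2\gamma)^{-1}\int_\CC g^2d\rho_X\le\En(g)/\gamma$. This is Assumption \ref{A3} with $V=e_*^\perp$.

The right inequality gives $\|g\|_\rho^2\le2p\|g\|^2$, and $\|g\|_\rho^2\le2q\|g\|^2$ if $g$ is also orthogonal to all $o_i$. So $t_1\le1$, $t_2\le2p$ and $t_{M+2}\le2q$, and $L$ has rank at most $6D$. Since $2p(M+1)^b\le1$ and $2q(6D)^b\le1$, Assumption \ref{A2} holds.

The span of $e_*,o_i,u_w,v_w,v_w'$ contains $f$ and is invariant under $L$. On it, $L$ dominates the diagonal operator with entry $p$ at each $o_i$ and entry $q$ elsewhere. By operator monotonicity of $t\mapsto t^{2r}$,
$$\|L^{-r}f\|^2\le q^{-2r}\theta^2(1+3hM)+p^{-2r}MA^2\theta^2\le1 .$$
This is Assumption \ref{A1}.
\end{proof}

The \emph{type} of a sample point is the name of its atom, such as ``key of $w$''. The law of the types does not depend on $z$. Given the types, the weights do not depend on $z$. A kernel value depends on $z$ only if it pairs the key of a wire $w$ with the link of $w$ or with $u_w$, and then it depends only on $z_w$. We say that such an evaluation \emph{reads} $w$. Let $S$ be the number of distinct wires read by an algorithm or a column method.

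\begin{proposition}\label{reduction}
If $\EE S\le MN^{1-2/h}/12$ for every $z$, then the risk is at least $c\Delta$ for some $z$.
\end{proposition}
\begin{proof}
Draw $z^{(1)},\dots,z^{(M)}$ independently from $\nu$ and run the algorithm. Let $i$ be an independent uniform index, and let $S_i$ count the wires with first index $i$ that are read. By Markov's inequality, $S_i>N^{1-2/h}$ has probability at most $1/12$.

In a modified experiment, replace the labels at $o_i$ and at the atoms $u_w,v_w,v_w'$ with first index $i$ by pure noise. Given $z$ and $i$, the divergence between the two laws of the types and labels is at most
$$\frac m2(pA^2+3hq)\theta^2\le\frac{m\Delta}{2M}\le\frac1{72}.$$
By Pinsker's inequality the two experiments are within $1/12$ in total variation.

The modified experiment can be simulated by a randomized decision tree with input $\zeta=z^{(i)}$. The tree draws $i$, the other signs, the types and the labels itself. It reads an entry of $\zeta$ only when the algorithm reads the corresponding wire, and it gives up rather than exceed depth $N^{1-2/h}$. It can then compute $f_\zz(o_i)$, since the values $K(o_i,x_j)$ and $W(o_i,x_j)$ depend only on the types. It answers ``$F(\zeta)\ge\eta$'' exactly when $f_\zz(o_i)\ge\frac34\eta A\theta$.

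By (\ref{value}), the answer is correct unless the tree gives up or $|f_\zz(o_i)-f(o_i)|\ge\eta A\theta/4$. The tree errs with probability at least $1/3$. So in the original experiment the last inequality has probability at least $\frac13-\frac1{12}-\frac1{12}=\frac16$. The risk averaged over $z$ is therefore at least
$$Mp\cdot\frac16\cdot\frac{\eta^2A^2\theta^2}{16}=\frac{\eta^2\Delta}{384h}.\qedhere$$
\end{proof}

\begin{proposition}\label{reads}
For every $z$ and every algorithm with budget $Q$,
$$\EE S\le\min\Big\{4D\tau\min\{n,Q\},\ \frac{10\,Q\tau}{qD}\Big\}.$$
\end{proposition}
\begin{proof}
Condition on the random choices of the algorithm and on the labels. The labels at points of $\CC$ are pure noise, so they say nothing about which atom of $\CC$ was drawn.

For the first bound, condition also on which points lie outside $\CC$ and on their types. The other points are independent, and each is a key with probability at most $2D\tau$. This remains its conditional probability when it first appears in a query. At most $\min\{n,2Q\}$ points appear, and $S$ is at most the number of keys among them.

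For the second bound, call an index \emph{hidden} if its point is a key or a decoy. Condition on the set of hidden indices and on the types of all other points. The hidden types are then independent, with weight $\tau$ on each of the $D$ keys and weight $q$ on each of the $D$ decoys. These $2D$ atoms are mutually orthogonal, have equal norms and lie in $\CC$, so graph weights and diagonal queries do not distinguish them. Moreover, by the list of constraints, every atom of $\rho_X$ is orthogonal to all but at most one of them. Call an off-diagonal query involving a hidden index a \emph{hit} if its kernel value is nonzero.

An observer follows the algorithm and \emph{exposes} the types of some hidden indices, one at a time. After a hit, the hidden indices of that query are exposed. An index is also exposed as soon as it has appeared in $D/2$ off-diagonal queries. The observer's record of hits, non-hits and exposed types determines everything the algorithm has seen. A wire can be read only if a copy of its key gets exposed.

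Given the record, the unexposed types have their product law conditioned on the recorded non-hits. Fix an unexposed index and condition further on all other types. Each non-hit then excludes at most one atom for this index, so at least $D/2$ decoys remain possible. Hence the index equals any specified key with probability at most $2\tau/(qD)$, and it is a key with probability at most $2\tau/q$.

It follows that each query exposes a key through a hit with probability at most $2\tau/(qD)$. If a hit exposes two indices, they have the same type. At most $4Q/D$ indices are exposed by the counting rule, and each is a key with conditional probability at most $2\tau/q$. Therefore $\EE S\le(2+8)Q\tau/(qD)$.
\end{proof}

\begin{theorem}\label{thm.lower}
For every $\delta\in(0,1)$ we have $\mathcal R(m,n,Q)\ge c\,\Phi_\delta$.
\end{theorem}
\begin{proof}
Let $\Psi$ be one of the six terms of the sum in (\ref{rate}). It suffices to show that the risk is at least a constant times $\Delta$ for $\Delta=c\min\{m^{-ab/(ab+1)},\Psi\}$ with $c$ small. Proposition \ref{easy} covers the first two terms. If $\gamma>1/C_h$, the other four are at most $C/m$, because $n\ge m$ and $Q\ge m^2$, and we are done. So let $\gamma\le1/C_h$. By Propositions \ref{member} and \ref{reduction}, we need only choose $q$ such that
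\begin{equation}\label{goal}
\EE S\le\frac{DN^{-2/h}}{12h}.
\end{equation}

First take $q=p$. Then $N=N_0$ and $\tau=C_h\gamma p$. By Proposition \ref{reads}, (\ref{goal}) holds if $\gamma p\min\{n,Q\}\le c$, and also if $\gamma Q\le cp^{-2/b}$. Since $p^a=\Delta$, this covers the terms $(\gamma n)^{-a}$, $(\gamma Q)^{-a}$ and $(\gamma Q)^{-ab/2}$.

Next take $q=(C_h\gamma\Delta)^{1/a}$. Then $N\le N_0\gamma^{-1/(ab)}$, and
\begin{equation}\label{second}
\tau=q,\qquad D\ge c(\gamma\Delta)^{-1/(ab)},\qquad N^{-2/h}\ge c\gamma^{\delta/(ab)}.
\end{equation}
Proposition \ref{reads} gives $\EE S\le10Q/D$. So (\ref{goal}) holds if $Q\le c(\gamma\Delta)^{-2/(ab)}\gamma^{\delta/(ab)}$, and in particular if $\Delta\le c\gamma^{\delta-1}Q^{-ab/2}$. This covers the last term.
\end{proof}

\begin{theorem}\label{thm.columns}
Let $\delta\in(0,1)$ and $m\le s\le n$. Every column method with $s$ centers satisfies
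$$\sup_\PP\EE\|f_\zz-f\|_\rho^2\ge c\min\Big\{m^{-\frac{ab}{ab+1}},\ \frac1{(\gamma n)^a}+\frac1{\gamma^{1-\delta}s^{ab}}\Big\}.$$
For plain column methods the same bound holds with $s^a$ in place of $s^{ab}$.
\end{theorem}
\begin{proof}
The term with $n$ follows from Theorem \ref{thm.lower} with $Q=n^2$. As before we may assume $\gamma\le1/C_h$, and we use the choice (\ref{second}). A wire $w$ is read only if some center is its key, its link or $u_w$. Hence $S\le s$, and (\ref{goal}) holds if $\Delta\le c\gamma^{\delta-1}s^{-ab}$. For a plain method, each center is such an atom with probability $3Dq$. Hence $\EE S\le3sDq$, and (\ref{goal}) holds if $\Delta\le c\gamma^{\delta-1}s^{-a}$.
\end{proof}

\begin{remark}
If $\gamma Q\le1$, then $\Phi_\delta=\Phi_0$. Otherwise $\Phi_\delta\ge\gamma^\delta\Phi_0\ge Q^{-\delta}\Phi_0$. So (\ref{main}) determines all exponents. For $r=0$ the rate is
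$$\min\Big\{m^{-\frac b{b+1}},\ \frac km+\frac\eps\gamma+\frac1{\gamma\min\{n,\,Q,\,Q^{b/2}\}}\Big\}.$$
A budget $Q$ is thus worth $\min\{Q,Q^{b/2}\}$ inputs. For $b\ge2$, polylogarithmically many evaluations per input suffice. As $b\downarrow1$, the best achievable exponent tends to that of keeping $\sqrt Q$ inputs and computing their whole Gram matrix.
\end{remark}

\begin{remark}
We count evaluations of $K$ and $W$. The arithmetic cost of our scheme is polynomial in $Q$, and we do not claim that it is optimal. The lower bounds hold in the worst case over $\PP$, where the gap is required only on $\HH$. They do not exclude faster methods for special distributions, or methods that use the coordinates of the inputs directly.
\end{remark}

\section{An aggregation approach for the subsampled approximants}
The estimator of Theorem \ref{thm.est} depends on $r,k,\gamma$ and $p$, which are unknown in practice. Following \cite{Kriukova,RS}, we compute several approximants and combine them by the linear functional strategy. We fit the combination on held-out labels and add a small ridge term, so that no condition on the Gram matrix of the approximants is needed.

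Let $f_1,\dots,f_\Gamma$ take values in the unit ball of $Y$. Given $m'\le m$ labeled examples that are independent of these functions, put
$$\bar H=\big(\langle f_i,f_j\rangle_{m'}\big)_{i,j},\qquad\bar h=\big(\langle\yy,f_i\rangle_{m'}\big)_i,\qquad\la=\frac{\Gamma\ell}{m'},\qquad\bar c=(\bar H+\la I)^{-1}\bar h .$$
The aggregated solution $f_{\rm agg}(x)$ is the projection of $\sum\bar c_if_i(x)$ onto the unit ball of $Y$.

\begin{proposition}\label{lfs}
We have $\EE\|f_{\rm agg}-f\|_\rho^2\le C\big(\min_i\EE\|f_i-f\|_\rho^2+\Gamma\ell/m'\big)$.
\end{proposition}
\begin{proof}
Condition on $f_1,\dots,f_\Gamma$, and let $H=(\langle f_i,f_j\rangle_\rho)_{i,j}$. Proposition \ref{conc} with $G=H+\la I$ shows that $H\preceq2(\bar H+\la I)$ with high probability. For the $i$-th coordinate vector $e_i$,
$$(\bar H+\la I)(\bar c-e_i)=-\la e_i+\big(\langle f-f_i,f_j\rangle_{m'}\big)_j+\big(\langle\xi,f_j\rangle_{m'}\big)_j .$$
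Multiply by $(\bar H+\la I)^{-1/2}$. The first two terms on the right then have squared norms at most $\la$ and $\|f-f_i\|_{m'}^2$. The third has expected squared norm at most $\EE\Tr(\bar H(\bar H+\la I)^{-1})/m'\le\Gamma/m'$. Since $\|\sum_j\bar c_jf_j-f_i\|_\rho^2=\langle\bar c-e_i,H(\bar c-e_i)\rangle$, the claim follows from the triangle inequality.
\end{proof}

\begin{theorem}
There is an algorithm with budget $Q$, depending only on $m,n$ and $Q$, such that for all $b,r,k,\gamma,\eps$ simultaneously,
$$\sup_\PP\EE\|f_{\rm agg}-f\|_\rho^2\le C(\log Q)^C\,\Phi_0 .$$
\end{theorem}
\begin{proof}
We may assume $m\ge3$. We may also assume $n\le Q$, since $\Phi_0$ contains the term $(\gamma Q)^{-a}$. Use $m'=\lfloor m/3\rfloor$ labeled examples for training, another $m'$ for aggregation, and all other inputs as the unlabeled pool.

The candidates are the zero function, the ridge estimators from the proof of Theorem \ref{thm.upper}, and the estimators of Theorem \ref{thm.est}. We let $r$ run over the multiples of $1/\ell$ in $[0,\frac12]$, and $k$, $1/\gamma$, $1/p$ over the admissible powers of two up to $2Q$. None of the constructions uses $b$ or $\eps$. There are $\Gamma\le C\ell^4$ candidates. The ridge estimators share one Gram matrix, and every other candidate is allowed $Q/(4\Gamma)$ queries. Evaluating a candidate on the held-out examples costs no more than its evaluations on the training examples. So the total is at most $2(m')^2+Q/2\le Q$.

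If the minimum in (\ref{rate}) is its first entry, a ridge estimator or the zero function has risk at most $C\ell^C\Phi_0$. Otherwise $k\le m$ and $\gamma Q\ge1$. Round $k$ up to the grid, and round $r$ and $\gamma$ down. This enlarges the class, and it increases $\Phi_0$ by at most a constant factor because $Q^{1/\ell}\le e$. The proof of Theorem \ref{thm.upper}, with a larger power of $\ell$ in $p$ to allow for the smaller budget, again gives a candidate of risk at most $C\ell^C\Phi_0$. Proposition \ref{lfs} and $\Phi_0\ge1/m$ complete the proof.
\end{proof}

\end{document}
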